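# THE LIMITING SPEED OF CONVERGENCE OF SEARCH ALGORITHMS WITH PAIRED AND MULTIPLE PROBES IN GAUSSIAN LINEAR REGRESSION

Claude

*Autonomous unpublished manuscript*

The reconstruction of a linear function of $m$ independent standard normal inputs, observed in normal noise of variance $\sigma^2\ge0$, is considered for algorithms that may evaluate the squared residual of each observation at $p\ge2$ probe points. It is shown that, for fixed $p$ and $m\to\infty$, the least number of steps needed to reduce the worst-case mean square error from $\rho$ to $\varepsilon\le\rho/2$ is asymptotic to $\varkappa^{-1}m^2[\ln(\rho/\varepsilon)+\sigma^2(1/\varepsilon-1/\rho)]$, uniformly in the known parameters $\sigma,\rho,\varepsilon$. The constant $\varkappa$ is characterized for every $p$. It equals $9/8$ for two probes chosen simultaneously, and is strictly larger (numerically 1.31) for two probes chosen in succession. Classical random search with paired probes and the best predetermined steps obeys the same law with $\varkappa=1$.

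## 1. Introduction

Random search with paired probes is described by the equation

$$c_k=c_{k-1}-\frac{\gamma_k}{4\alpha_k}\,[Q_k(c_{k-1}+\alpha_kz_k)-Q_k(c_{k-1}-\alpha_kz_k)]\,z_k,\qquad k=1,2,\ldots,\tag{1}$$

where $c_k\in R^m$ is the current estimate, the $z_k$ are independent standard normal directions, and $\gamma_k,\alpha_k>0$ are given numbers. We study the problem of reconstructing a linear function, in which

$$Q_k(c)=(y_k-c^T\varphi_k)^2,\qquad y_k=c_*^T\varphi_k+\eta_k.\tag{2}$$

Throughout, the inputs $\varphi_k\sim N(0,I_m)$ and the noises $\eta_k\sim N(0,\sigma^2)$, $\sigma\ge0$, are mutually independent. The pair $(\varphi_k,y_k)$ is accessible only through probes, and only during step $k$.

Derevitskii and Fradkov [1] analyzed (1), (2) by means of their two continuous models. For $\sigma=0$ and the best constant step, their bound for the diffusion model decreases as $\exp[-k/((m+1)(m+3))]$. The question arises how much of this slowness is due to the particular algorithm, and how much is unavoidable with two probes.

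Recursion (1), (2) has since been studied under the name of forward gradient descent. An error of order $m^2\ln m/k$ was obtained in [2], and repeated use of each observation was treated in [3]. The best lower bound known to us for this problem is that of Schmidt-Hieber and Koolen [4]. For two simultaneous probes, $m\ge3$ and $k\ge m^2$, they bound the minimax mean square error on the ball $\|c_*\|^2\le\rho$ from below by

$$\tfrac1{162}\,(1-2^{-1/2})\min\{\rho,\ m^2\sigma^2/k\}.$$

This has the correct order as $k\to\infty$ when $\sigma>0$, but it vanishes with the noise and does not describe the transient process. The lower bounds of [5, 6] concern other classes of problems and are also stated up to constant factors.

We find the asymptotically exact optimal number of steps, transient included, for fixed $p$ and large $m$. The optimum is taken over all algorithms, with no restriction on memory or computation. It turns out that (1) has the right dependence on all the parameters, but not the right constant.

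## 2. The Lower Bound

By an *algorithm with $p$ probes* we mean any measurable, possibly randomized, procedure that on step $k$ selects $p$ points, learns the values of $Q_k$ at them, and forms an estimate $c_k$ from everything observed so far. The probes are *simultaneous* if the points of step $k$ depend only on earlier steps. They are *successive* if each point may also depend on the answers already received in step $k$.

The speed of convergence will be expressed through an auxiliary problem that does not involve $m$. Let $g=(g_1,\ldots,g_p)\sim N(0,I_p)$. A *rule* is a vector $a=(a_1,\ldots,a_p)$ with $\|a\|\le1$ in which $a_i$ is a Borel function of $g_1,\ldots,g_{i-1}$. With $M$ denoting expectation and $\mu=a^Tg$, put

$$K(a)=M\{\|\mu g-a\|^2-(\mu^2-\|a\|^2)^2\}.\tag{3}$$

Let $\varkappa_p$ be the supremum of $K(a)$ over nonrandom rules, and $\varkappa_p^*$ its supremum over all rules. The letter $\varkappa$ stands for $\varkappa_p$ in the case of simultaneous probes and for $\varkappa_p^*$ in the case of successive probes. Both constants are examined in Section 3.

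We also set

$$\Psi(x)=\ln x+\sigma^2x,\qquad \pi(c)=\mathrm{const}\cdot(1-\|c\|^2/\rho)_+^{\sqrt m},\qquad J_0=\frac{\sqrt m}{\sqrt m-1}\cdot\frac{m(m+2\sqrt m)}{\rho},\tag{4}$$

where $\pi$ is a probability density on the ball $\|c\|^2\le\rho$.

**Theorem 1.** For each $p\ge2$ there are numbers $C$ and $m_0$, depending only on $p$, with the following property. Let $m\ge m_0$, $\sigma\ge0$, $\rho>0$, and let $c_*$ be drawn from the density $\pi$. Then every algorithm with $p$ probes satisfies, for all $k$,

$$\Psi\big(M\|c_k-c_*\|^{-2}\big)\le\Psi\Big(\frac{1+Cm^{-1/6}}{\rho}\Big)+(\varkappa+Cm^{-1/6})\frac{k}{m^2}.\tag{5}$$

For simultaneous probes one also has, for every $m\ge p+2$,

$$\Psi\big(M\|c_k-c_*\|^{-2}\big)\le\Psi\Big(\frac{J_0}{(m-p-1)^2}\Big)+\frac{(p+1)k}{(m-p-1)^2}.\tag{6}$$

Both inequalities remain true if a probe at $c$ returns the residual $y_k-c^T\varphi_k$ itself.

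Appendix 1 contains the proof.\*

**Corollary 1.** Let $\sigma=0$ and $m\ge m_0$. For every algorithm with $p$ probes and Lebesgue-almost every $c_*\in R^m$, with probability one

$$\liminf_{k\to\infty}\,k^{-1}\ln\|c_k-c_*\|^2\ge-(\varkappa+Cm^{-1/6})/m^2 .$$

For $\pi$-almost every $c_*$ this follows from (5), Markov's inequality and the Borel–Cantelli lemma. It remains to let $\rho$ run through the positive integers.

**Remark 1.** When $\sigma$ is small, a probe close to $c_*$ carries a large amount of Fisher information. Hardy's inequality bounds the closeness of the probes by the information already collected, and this gives (6). However, part of that information concerns only the distances from $c_*$ to a few points, and does not help to locate $c_*$. The exact constant in (5) comes from discarding this part.

**Remark 2.** By its last assertion, Theorem 1 applies to every quality function that depends only on the residual. It also applies to forward gradient descent, since two residuals determine a directional derivative of $Q_k$.

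\* The use of the Fisher information of the posterior density comes from the van Trees inequality; see [7]. The Gaussian form of the likelihood of two probes was used in [4]. Lemma 2 is a variant of Hardy's inequality, proved by the usual completion of a square. Hardy inequalities involving the distances to nested subspaces appear in [8].

## 3. The Optimal Speed of Convergence

Let $k_\varepsilon$ be the least $k$ for which some algorithm with $p$ probes ensures $M\|c_k-c_*\|^2\le\varepsilon$ for every $c_*$ with $\|c_*\|^2\le\rho$. The algorithm may depend on $\sigma$, $\rho$ and $\varepsilon$. Put

$$\Lambda=\Psi(1/\varepsilon)-\Psi(1/\rho)=\ln\frac\rho\varepsilon+\sigma^2\Big(\frac1\varepsilon-\frac1\rho\Big).$$

**Theorem 2.** Fix $p\ge2$ and either manner of choosing the probes. As $m\to\infty$,

$$k_\varepsilon=(1+o(1))\,\frac{m^2\Lambda}{\varkappa},\tag{7}$$

uniformly over $\sigma\ge0$, $\rho>0$ and $0<\varepsilon\le\rho/2$.

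The proof, including the construction of the algorithm, is given in Appendix 2.

**Remark 1.** Formula (7) supplies a deterministic model for the best algorithm of the whole class. Indeed, $m^2\Lambda/\varkappa$ is the time in which the solution of

$$dr/dk=-\frac{\varkappa}{m^2}\,\frac{r^2}{r+\sigma^2}$$

passes from $\rho$ to $\varepsilon$. The relative error of this model is small however long the process runs.

**Remark 2.** If $\varphi_k\sim N(0,R)$ with a known matrix $R>0$, the substitution $c\mapsto R^{1/2}c$ reduces the problem to (2). Theorem 2 then holds with $\|v\|^2$ replaced by $v^TRv$ in both the initial condition and the accuracy requirement.

**Theorem 3.** We have $\varkappa_2=9/8$ and $\varkappa_p=p-1$ for $p\ge3$. For every $p\ge2$,

$$\varkappa_p<\varkappa_p^*\le p.$$

Moreover,

$$\varkappa_2^*=\frac18\max_{-1\le b\le3}\Big\{9-(b-2)^2+M(2-bg_1^2)_+^2-M(b-1-bg_1^2)_+^2\Big\}.\tag{8}$$

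This is proved in Appendix 3. Numerical evaluation of (8) gives $\varkappa_2^*\approx1.31$, at $b\approx1.6$. Since $\varkappa_{p+1}=p$, choosing the probes in succession always improves the constant, but never by more than one additional probe would.

## 4. Application to Random Search with Paired Probes

We return to algorithm (1), with $c_0=0$. For $r_k=M\|c_k-c_*\|^2$, the fourth moments of the normal distribution give the exact recursion†

$$r_k=(1-2\gamma_k)r_{k-1}+\gamma_k^2(m+2)\big[(m+2)r_{k-1}+m\sigma^2\big].$$

The right side increases with $r_{k-1}$. Hence the worst case is $r_0=\rho$, and the best predetermined steps are found by minimizing at each $k$ separately. This yields

$$r_k=r_{k-1}-\frac{r_{k-1}^2}{(m+2)[(m+2)r_{k-1}+m\sigma^2]}.$$

Each step increases $\Psi(1/r_k)$ by $(1+O(1/m))m^{-2}$, so (1) needs $(1+O(1/m))m^2\Lambda$ steps. Theorems 2 and 3 now give the following.

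**Corollary 2.** Under the conditions of Theorem 2, take algorithm (1) with its best predetermined steps. Its number of steps can be reduced asymptotically by the factor $9/8$, and no more, with two simultaneous probes. With two successive probes the exact factor is $\varkappa_2^*$. If each step is charged for its $p$ evaluations, no fixed $p$ reduces the total number of evaluations by an asymptotic factor greater than 2, and this factor is approached as $p$ grows.

Let us see where the gain comes from. Let $s^2$ estimate the mean of $Q_k$ at the current point $c$, and let $z_1,z_2$ be random orthonormal vectors. The rule $a=(\sqrt3/2,0)$ leads, by the construction of Appendix 2, to the probes

$$c^{(1)}=c+sz_1/\sqrt3,\qquad c^{(2)}=c^{(1)}+\alpha sz_2 .$$

Apart from truncation and terms that vanish with $\alpha$, the correction is proportional to

$$\frac{Q_k(c^{(2)})-Q_k(c^{(1)})}{2\alpha}\,z_2+\frac{\sqrt3}{4}\Big[Q_k(c^{(1)})-\frac43s^2\Big]z_1 .\tag{9}$$

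Thus the pair is deliberately displaced from the current estimate. The displacement lowers the contribution of the difference term to $\varkappa$ from 1 to $3/4$. In return, the level of $Q_k$, which (1) ignores, contributes $3/8$. The second term of (9), taken alone, is a one-point gradient estimate of a known kind [9]; see also the nonadaptive estimator in [4].

With successive probes, the first answer determines the direction from the first probe to the second. In the optimal rule this direction is along $z_1$ when the answer is small, perpendicular to $z_1$ when it is large, and oblique in between.

These comparisons are asymptotic in $m$. We have not optimized $C$ and $m_0$, and we make no claim about the size of the gain in moderate dimensions.

† Learning curves of this kind for perturbation algorithms were computed in [10].

## APPENDIX 1

We write $\theta$ for $c_*$ and let the probes return residuals. By conditioning on the internal randomness of the algorithm, we may suppose that it is not randomized. We may also suppose that the probes of each step are affinely independent. Indeed, the residual at a point in the affine hull of earlier probes of the step is already known, so that probe can be moved outside the hull.

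Until the last paragraph we assume $\sigma>0$. Put $\psi(x)=1/\Psi'(x)=x/(1+\sigma^2x)$. Both $\Psi$ and $\psi$ are increasing and concave, so

$$\Psi(x+\beta\psi(x))\le\Psi(x)+\beta\quad(\beta\ge0),\qquad \psi(\lambda x)\le\lambda\psi(x)\quad(\lambda\ge1).\tag{A.1}$$

**Lemma 1.** Let $X$ be a standard normal vector. Let $f_1,\ldots,f_p$ be orthonormal vectors, where $f_i$ is a function of $g_1,\ldots,g_{i-1}$ and $g_j=f_j^TX$. Put

$$\Pi=\sum_i f_if_i^T,\qquad\Gamma=\Pi XX^T\Pi-\Pi,\qquad H=1+\|g\|^2 .$$

Then $g\sim N(0,I_p)$, and the law of $X$ given $g$ is $N(\Pi X,I-\Pi)$. Also, $M\Gamma=0$ and the operator norm of $\Gamma$ is at most $H$. For a fixed unit vector $e$, the numbers $a_i=e^Tf_i$ form a rule, and

$$M\{\|\Gamma e\|^2-(e^T\Gamma e)^2\}=K(a).$$

If the $f_i$ are nonrandom, then $M\|\Gamma e\|^2=(p+1)\|a\|^2$.

*Proof.* By induction on $i$, given $g_1,\ldots,g_i$, the component of $X$ orthogonal to $f_1,\ldots,f_i$ is standard normal in the orthogonal complement. This proves the assertions about distributions.

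With $F=(f_1,\ldots,f_p)$ we have $\Gamma=F(gg^T-I_p)F^T$, which gives the bound on the norm. The $(i,j)$ term of this product has mean zero, as one sees by averaging over $g_{\max(i,j)}$. Finally, $\Gamma e=F(\mu g-a)$ and $e^T\Gamma e=\mu^2-\|a\|^2$. For nonrandom $a$ one uses $M\mu^2=\|a\|^2$ and $M\mu^2\|g\|^2=(p+2)\|a\|^2$. ∎

**Flats.** A flat is an affine subspace of $R^m$. For a flat $A$, let $w_A$ be $\theta$ minus its projection onto $A$, and put

$$u_A=\frac{w_A}{\|w_A\|^2},\qquad b_A=\frac{(\sigma,w_A)}{\sigma^2+\|w_A\|^2}\in R^{m+1},\qquad n_A=m-\dim A-2 .$$

Let $V_A$ be the span of the vectors $\theta-c$, $c\in A$, and let $P_A$ be the orthogonal projector onto $V_A^\perp$. For the empty flat we take $u_A=0$, $b_A=0$, $P_A=I_m$ and $n_A=m$. We have $\|b_A\|^2=\psi(\|u_A\|^2)$ and

$$u_A^T(\theta-c)=b_A^T(\sigma,\theta-c)=1\qquad(c\in A).\tag{A.2}$$

Consequently, if $A\subset B$, then $u_B-u_A$ lies in $V_B$ and is orthogonal to $V_A$, while $b_B-b_A$ is orthogonal to $b_A$. In particular,

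$$\|u_B-u_A\|^2=\|u_B\|^2-\|u_A\|^2,\qquad\|b_B-b_A\|^2=\|b_B\|^2-\|b_A\|^2.\tag{A.3}$$

A random flat is *known at time $k$* if it is a function of the answers of the first $k$ steps.

**The posterior density.** Consider step $k$. Let $X=(\eta_k/\sigma,\varphi_k)$, and let $U$ be the matrix with columns $(\sigma,\theta-c^{(i)})$, where the $c^{(i)}$ are the probes. The vector of answers is $r=U^TX$.

Given $\theta$ and the earlier steps, Gram–Schmidt orthogonalization of the columns of $U$ puts us in the situation of Lemma 1. For simultaneous probes the $f_i$ are then nonrandom. In either case $H$ is independent of $\theta$ and the earlier steps.

Each answer has the same conditional density as it would have if the probes actually used had been fixed in advance. The likelihood of the step is therefore proportional to

$$(\det\Sigma)^{-1/2}\exp(-r^T\Sigma^{-1}r/2),\qquad\Sigma=U^TU .$$

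Note that $\Pi=U\Sigma^{-1}U^T$ and $H=1+r^T\Sigma^{-1}r$.

Let $\Delta_k$ be the gradient in $\theta$ of the logarithm of this likelihood, with all answers held fixed. Let $\mathbf 1=(1,\ldots,1)^T$. The derivative of $U$ in a direction $h$ is $\tilde h\mathbf 1^T$, where $\tilde h=(0,h)$. Hence

$$h^T\Delta_k=(\tilde h^TU\Sigma^{-1}r)(r^T\Sigma^{-1}\mathbf 1)-\tilde h^TU\Sigma^{-1}\mathbf 1 .$$

With a prime denoting deletion of the initial coordinate, this says that

$$\Delta_k=(\Gamma b)'\quad\text{for every }b\text{ with }U^Tb=\mathbf 1.\tag{A.4}$$

Taking $b=(1/\sigma,0)$ shows that $\Delta_k$ is square integrable and has mean zero given $\theta$ and the earlier steps. By (A.2), we may also take $b=b_B$ for any flat $B$ containing the probes of step $k$.

The posterior density of $\theta$ after $k$ steps is continuously differentiable and has compact support. Its logarithmic gradient is

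$$S_k=\nabla\ln\pi+\Delta_1+\cdots+\Delta_k.$$

For a flat $A$ known at time $k$, with $n_A\ge1$, define

$$J_k(A)=M\{\|P_AS_k\|^2+n_A^2\|u_A\|^2\},\qquad\Phi(A)=M\|b_A\|^2,$$

and write $J_k=J_k(\varnothing)=M\|S_k\|^2$.

This agrees with (4). Under $\pi$, the variable $t=\|\theta\|^2/\rho$ has the beta distribution with parameters $m/2$ and $\sqrt m+1$, and $\|S_0\|^2=4mt/[\rho(1-t)^2]$. A beta integral gives the stated value of $J_0$.

If $A$ is known at time $k-1$, the mean-zero property of $\Delta_k$ gives

$$J_k(A)=J_{k-1}(A)+M\|P_A\Delta_k\|^2.\tag{A.5}$$

Let $M_k$ denote expectation given the answers of the first $k$ steps. Since $\operatorname{div}u_A=n_A\|u_A\|^2$, integration by parts gives, for every smooth scalar function $h(\theta)$,

$$M_k\{n_Ah\|u_A\|^2+u_A^T\nabla h+h\,u_A^TS_k\}=0.\tag{A.6}$$

Here $A$ is known at time $k$ and has codimension at least 3. The singularity on $A$ is therefore integrable and produces no boundary term.

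**Lemma 2.** If $A\subset B$ are known at time $k$ and $n_B\ge1$, then $J_k(B)\le J_k(A)$.

*Proof.* The difference $\|P_AS_k\|^2-\|P_BS_k\|^2$ is the squared norm of the projection of $S_k$ onto $V_B\cap V_A^\perp$. This subspace contains $u_B-u_A$, so the difference is at least

$$-2n_B(u_B-u_A)^TS_k-n_B^2\|u_B-u_A\|^2 .$$

By (A.3) and (A.6) with $h=1$, the conditional expectation of this expression equals

$$n_B^2M_k\|u_B\|^2-(2n_An_B-n_B^2)M_k\|u_A\|^2 .$$

Since $2n_An_B-n_B^2\le n_A^2$, averaging over the answers proves the lemma. ∎

Successive probes make the flat of a step depend on the answers of that same step. The next lemma controls this dependence.

**Lemma 3.** Let $B$ be known at time $k$ and contain the probes of step $k$. Suppose that $n_B\ge n+9$ for a number $n>0$. Then

$$M\{H^4\|b_B\|^2\}\le MH^4\cdot\psi(J_{k-1}/n^2).$$

*Proof.* By (A.2), the derivative of $\Sigma$ in the direction $u_B$ is $2\cdot\mathbf 1\mathbf 1^T$. Also, $\mathbf 1^T\Sigma^{-1}\mathbf 1=\|\Pi b_B\|^2\le\|u_B\|^2$. Therefore

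$$u_B^T\nabla H=-2(\mathbf 1^T\Sigma^{-1}r)^2\ge-2H\|u_B\|^2,$$

$$u_B^T\Delta_k=(\mathbf 1^T\Sigma^{-1}r)^2-\mathbf 1^T\Sigma^{-1}\mathbf 1\ge-\|u_B\|^2 .$$

Substituting $h=H^4$ and $S_k=S_{k-1}+\Delta_k$ in (A.6), we obtain

$$nM_k\{H^4\|u_B\|^2\}\le M_k\{H^4\|u_B\|\,\|S_{k-1}\|\}.$$

Apply the Cauchy–Schwarz inequality and average. Since $H$ and $S_{k-1}$ are independent, the result is $n^2M\{H^4\|u_B\|^2\}\le MH^4\cdot J_{k-1}$. Jensen's inequality for $\psi$, with weight $H^4/MH^4$, finishes the proof. ∎

**Proof of (6).** Put $n=m-p-1$ and $x_k=J_k/n^2$. For simultaneous probes, their affine hull $B$ on step $k$ is known at time $k-1$, and $n_B=n$. Lemma 2 with $A=\varnothing$ gives $M\|u_B\|^2\le x_{k-1}$. By (A.4), Lemma 1 and Jensen's inequality,

$$M\|\Delta_k\|^2\le(p+1)\Phi(B)\le(p+1)\psi(x_{k-1}).$$

Now (A.5) and (A.1) yield $\Psi(x_k)\le\Psi(x_0)+(p+1)k/n^2$. Lemma 2 applied to the one-point flat $\{c_k\}$ gives $M\|c_k-\theta\|^{-2}\le x_k$, and (6) follows.

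**Proof of (5).** Put

$$L=4MH^4,\quad\delta=m^{-1/6},\quad\ell=\lceil m^2/\delta\rceil,\quad\nu_0=27L^2\delta^{-5},\quad n=m-p(\nu_0+1)-11 .$$

The number $L$ depends only on $p$, and $n=m(1-O(\delta))$. Take $m$ so large that $n\ge m/2$ and $\delta\le1/2$. We have $1\le\varkappa\le L/4$: the rule $(1,0,\ldots,0)$ has value $p-1$, and $K(a)\le MH^2$ for every rule.

We construct nonrandom numbers $x_0\le x_1\le\cdots$ and flats $A_k$, known at time $k$, such that

$$J_k(A_k)\le n^2x_k,\qquad J_k\le Ln^2x_k,\tag{A.7}$$

and $A_k$ is the affine hull of the probes of at most $\nu_0$ steps. We start with $A_0=\varnothing$ and $x_0=J_0/n^2$.

Suppose that $A=A_{k-1}$ and $x=x_{k-1}$ have been constructed. Let $B$ be the affine hull of $A$ and the probes of step $k$. Then $n_A\ge n_B\ge n+9$. Jensen's inequality, Lemma 3, (A.7) and (A.1) give

$$\Phi(A)\le\psi(x),\qquad M\{H^4\|b_B\|^2\}\le L^2\psi(x).\tag{A.8}$$

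We distinguish two cases. The distinction involves only expectations, so it is not random.

*An ordinary step:* $\Phi(B)-\Phi(A)\le\delta^4\psi(x)$. By (A.4),

$$\Delta_k=(\Gamma b_A)'+(\Gamma(b_B-b_A))'.$$

By (A.3), (A.8) and the Cauchy–Schwarz inequality,

$$M\|\Gamma(b_B-b_A)\|^2\le[\Phi(B)-\Phi(A)]^{1/2}\,[M\{H^4\|b_B\|^2\}]^{1/2}\le\delta^2L\psi(x).$$

The vector $b_A$ is determined by $\theta$ and the earlier steps. Hence $M\|\Gamma b_A\|^2\le MH^2\cdot\Phi(A)\le L\psi(x)/4$.

Furthermore, the linear map $y\mapsto P_Ay'$ has norm at most one and annihilates $b_A$. For nonempty $A$, put $e=b_A/\|b_A\|$. Then

$$\|P_A(\Gamma b_A)'\|^2\le\|b_A\|^2\{\|\Gamma e\|^2-(e^T\Gamma e)^2\}.$$

By Lemma 1, the expression in braces has expectation at most $\varkappa$, given $\theta$ and the earlier steps. Thus $M\|P_A(\Gamma b_A)'\|^2\le\varkappa\psi(x)$, which holds trivially for empty $A$ as well. The triangle inequality now gives

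$$M\|P_A\Delta_k\|^2\le(\sqrt\varkappa+\delta\sqrt L)^2\psi(x),\qquad M\|\Delta_k\|^2\le L\psi(x).$$

We set

$$A_k=A,\qquad x_k=x+(\sqrt\varkappa+\delta\sqrt L)^2\psi(x)/n^2.$$

By (A.5) and $\varkappa\ge1$, both inequalities (A.7) persist.

*An exceptional step:* $\Phi(B)-\Phi(A)>\delta^4\psi(x)$. By (A.4) and (A.8), $M\|\Delta_k\|^2\le L^2\psi(x)$. We set

$$A_k=B,\qquad x_k=x+L^2\psi(x)/n^2.$$

Then (A.7) follows from Lemma 2 and (A.5).

*A reset.* If, after either kind of step, $k$ is a multiple of $\ell$ and $\sigma^2x_k\le1$, we replace $A_k$ by $\varnothing$ and $x_k$ by $Lx_k$. The second inequality in (A.7) shows that both inequalities survive this replacement. The value $\Psi(x_k)$ grows by at most $\ln L+L\le2L$.

To close the induction we must bound the number of exceptional steps. Let $s<k$ be the time of the last reset, or $s=0$ if there has been none. Let $\nu$ be the number of exceptional steps in $(s,k]$. By the induction hypothesis, $\nu\le\nu_0+1$. In the following count, $A_k$ and $x_k$ are taken before any reset at time $k$.

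Before each step $j\in(s,k]$ we have $\Phi(A_{j-1})+\psi(x_s)\le2\psi(x_{j-1})$. An exceptional step therefore multiplies $\Phi+\psi(x_s)$ by at least $1+\delta^4/2$. Since also $\Phi(A_k)\le\psi(x_k)$, we obtain

$$(1+\delta^4/2)^\nu\le2\psi(x_k)/\psi(x_s).$$

Every step multiplies $x$, and hence $\psi(x)$, by at most $1+L^2/n^2$. For $k\le s+\ell$ it follows that

$$\psi(x_k)/\psi(x_s)\le\exp(\ell L^2/n^2)\le\exp(8L^2/\delta).$$

If $k>s+\ell$, there was no reset at time $s+\ell$. Then $\sigma^2x_{s+\ell}>1$, and $\psi(x_k)\le\sigma^{-2}\le2\psi(x_{s+\ell})$. In both cases

$$\nu\delta^4/3\le\nu\ln(1+\delta^4/2)\le\ln4+8L^2/\delta\le9L^2/\delta .$$

Thus $\nu\le\nu_0$, and the construction is complete.

The first $k$ steps include at most $k/\ell$ resets and at most $(1+k/\ell)\nu_0$ exceptional steps. By (A.1),

$$\Psi(x_k)-\Psi(x_0)\le\frac{(\sqrt\varkappa+\delta\sqrt L)^2k}{n^2}+\Big(1+\frac k\ell\Big)\frac{\nu_0L^2}{n^2}+\frac{2Lk}{\ell}\le\frac{(\varkappa+O(\delta))k}{m^2}+O(\delta),$$

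with constants depending only on $p$. We have $x_0=(1+O(\delta))/\rho$. The additive term $O(\delta)$ can be moved into the argument of $\Psi$, because $\Psi(x)+t\le\Psi(e^tx)$ for $t\ge0$.

Finally, let $B$ be the affine hull of $A_k$ and $c_k$. By Lemma 2,

$$M\|c_k-\theta\|^{-2}\le M\|u_B\|^2\le J_k(B)/n^2\le x_k .$$

This proves (5) for $\sigma>0$.

**The case $\sigma=0$.** We argue by induction over the individual probes that $\theta$ and the answers have a joint density. If this holds before a probe, then $\theta$ almost surely lies outside the affine hull of that probe and the preceding probes of its step, since the hull is a null set determined by the answers. The next answer therefore has a nondegenerate normal conditional law, which continues the induction. The joint density is given by the likelihood formula above with $\sigma=0$. It is the almost-everywhere limit, as $\sigma\downarrow0$, of the joint densities obtained by running the same algorithm with noise. By Fatou's lemma, $M\|c_k-\theta\|^{-2}$ at $\sigma=0$ does not exceed its lower limit as $\sigma\downarrow0$. Since $C$ and $m_0$ do not depend on $\sigma$, inequalities (5) and (6) pass to the limit. ∎

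## APPENDIX 2

Fix a positive number $\varkappa'<\varkappa$. We write vectors of $R^{p+1}$ as $Y=(Y_0,Y')$.

**Lemma 4.** There is a randomized procedure that learns $|Y_0+u^TY'|$ at $p$ points $u\in R^p$ and returns a bounded vector $T\in R^p$ such that, for $Y\sim N(0,I_{p+1})$,

$$M\{Y_0\,T^TY'\}=1,\qquad M\|T\|^2<1/\varkappa' .$$

In the simultaneous case the points $u$ are fixed in advance.

*Proof.* Choose a rule with $K(a)>\varkappa'$, nonrandom in the simultaneous case. We may assume $a_1\ne0$. Otherwise, replace $a_1$ by a small $t$, multiply the other coordinates by $\sqrt{1-t^2}$, and use dominated convergence.

Let $e=(1,0,\ldots,0)\in R^{p+1}$. We choose successively orthonormal vectors $f_i$ with $e^Tf_i=a_i(g_1,\ldots,g_{i-1})$, where $g_j=f_j^TY$. This is possible because the orthogonal complement of $f_1,\ldots,f_{i-1}$ has dimension at least 2, and the projection of $e$ onto it has squared length $1-\sum_{j<i}a_j^2\ge a_i^2$. By Lemma 1,

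$$T^0:=M\{Y_0Y'\mid g\}=(\Gamma e)',\qquad M\|T^0\|^2=K(a).\tag{A.9}$$

Let $T^1=T^1(Y)$ equal $T^0$ when $\|T^0\|$ is below a threshold, and zero otherwise. For a sufficiently large threshold,

$$M\{Y_0(T^1)^TY'\}=M\|T^1\|^2=:\varkappa''>\varkappa'.$$

For $\alpha>0$, put $l_1=f_1/a_1$ and $l_i=(1-\alpha a_i)l_1+\alpha f_i$ for $i\ge2$. Each $l_i$ has the form $(1,u)$. The signed answers $r_i=l_i^TY$ determine in turn

$$g_1=a_1r_1,\qquad g_i=a_ir_1+(r_i-r_1)/\alpha,$$

and hence determine the subsequent points and $T^1$.

Only absolute values are available. We therefore draw an independent fair sign $\zeta$ and run the same procedure with $\zeta|r_i|$ in place of $r_i$. Put $\tilde Y=\zeta\operatorname{sign}(r_1)Y$. This vector is standard normal, and $\tilde Y_0\tilde Y'=Y_0Y'$.

On the event $\alpha(|r_1|+\|Y\|)<|r_1|$, all the numbers $l_i^T\tilde Y$ have sign $\zeta$, so the output equals $T^1(\tilde Y)$. The probability of this event tends to one as $\alpha\to0$. Since the output is bounded uniformly in $\alpha$, both of its moments in question tend to $\varkappa''$. Fix a small $\alpha$ and divide the output by the first of these moments. ∎

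The algorithm works in cycles of $\lceil\sqrt m\rceil+m$ steps. Let $c$ be the estimate at the start of a cycle, and put $v=c-c_*$ and $D=\|v\|^2+\sigma^2$.

During the first $\lceil\sqrt m\rceil$ steps we probe at $c$ and let $s^2$ be the mean of the values obtained. If $s=0$, which has positive probability only when $D=0$, the estimate is left unchanged.

On each of the next $m$ steps we draw an independent, uniformly distributed $m\times p$ matrix $Z$ with orthonormal columns. With $Y_0=(c^T\varphi_k-y_k)/s$ and $Y'=Z^T\varphi_k$, we have

$$Q_k(c+sZu)=s^2(Y_0+u^TY')^2 .$$

We can therefore run the procedure of Lemma 4 and form $G=msZT$. Let $\bar G$ be the mean of these $m$ vectors.

**Lemma 5.** There is a number $\lambda>1$ such that, for all sufficiently large $m$ and all $c$, $c_*$, $\sigma$, the vector $\hat v=\lambda\bar G$ satisfies

$$Mv^T\hat v\ge\|v\|^2,\qquad M\|\hat v\|^2\le mD/\varkappa'.$$

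*Proof.* We may assume $D>0$. Put $\tau=s/\sqrt D$ and $\omega=Z^Tv/\sqrt D$. The law of $\tau$ depends only on $m$, and $\tau\to1$ in $L^4$. Also, $M\|\omega\|^2\le p/m$. All limits below are consequently uniform in $c$, $c_*$ and $\sigma$.

Given $s$ and $Z$, the vector $(\tau Y_0,Y')$ is centered normal. Its two blocks are standard, and their cross-covariance is $\omega$. Let $\bar T(\tau,\omega)$ be the corresponding mean of $T$. Because $T$ is bounded, we may differentiate the normal density under the integral sign near $(1,0)$. Thus $\bar T$ is continuously differentiable there, and

$$W=\partial_\omega\bar T(1,0)=M_0\{Y_0\,T\,Y'^T\},\qquad\operatorname{Sp}W=1,$$

where $M_0$ refers to standard normal $Y$.

The Kullback–Leibler divergence of the law with parameters $(\tau,\omega)$ from the law with parameters $(\tau,0)$ is $-\frac12\ln(1-\|\omega\|^2)$. Use Pinsker's inequality for $\|\omega\|\le1/2$ and the boundedness of $T$ otherwise. This gives $\|\bar T(\tau,\omega)-\bar T(\tau,0)\|\le\mathrm{const}\cdot\|\omega\|$ for all parameters. Hence

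$$\bar T(\tau,\omega)=\bar T(\tau,0)+W\omega+\|\omega\|R(\tau,\omega),$$

where $R$ is bounded and tends to zero as $(\tau,\omega)\to(1,0)$.

We have $MZ=0$ and $mM\{ZWZ^T\}=I_m$. Therefore

$$M\{G\mid s\}=\tau\big[v+mM\{\|Z^Tv\|\,ZR\mid s\}\big].$$

For a unit vector $h$,

$$M\|Z^Th\|^4=\frac{p(p+2)}{m(m+2)}\le\frac{(p+1)^2}{m^2}.$$

Taking scalar products with such $h$ and applying Hölder's inequality, we bound the norm of the second term in brackets by $(p+1)\|v\|\,(M\{\|R\|^2\mid s\})^{1/2}$. It follows that

$$M\|M\{G\mid s\}-v\|^2=o(1)\|v\|^2 .$$

The conditional mean of $\|T\|^2$ is also bounded and continuous at $(1,0)$, so

$$M\|G\|^2=m^2D\,M\{\tau^2\|T\|^2\}=m^2D\,(M_0\|T\|^2+o(1)).$$

Given $s$, the $m$ vectors $G$ are independent and identically distributed. Consequently, $Mv^T\bar G=(1+o(1))\|v\|^2$ and

$$M\|\bar G\|^2\le M\|M\{G\mid s\}\|^2+m^{-1}M\|G\|^2\le mD\,(M_0\|T\|^2+o(1)).$$

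Any $\lambda>1$ with $\lambda^2M_0\|T\|^2<1/\varkappa'$ has the required properties. ∎

**Proof of Theorem 2.** Put $V=m/\varkappa'$, and take $m$ so large that Lemma 5 applies and $V\ge2$. Start from $c=0$ and $\rho_0=\rho$. At the end of cycle $j+1$, replace $c$ by $c-\gamma_j\hat v$, where

$$\gamma_j=\frac{\rho_j}{V(\rho_j+\sigma^2)},\qquad\rho_{j+1}=\rho_j-\frac{\rho_j^2}{V(\rho_j+\sigma^2)} .$$

If the mean square error before the cycle is at most $\rho_j$, then by Lemma 5 it is afterwards at most

$$(1-2\gamma_j)\rho_j+\gamma_j^2V(\rho_j+\sigma^2)=\rho_{j+1}.$$

Since $(r+\sigma^2)/r^2$ decreases in $r$,

$$\Psi(1/\rho_{j+1})-\Psi(1/\rho_j)=\int_{\rho_{j+1}}^{\rho_j}\frac{r+\sigma^2}{r^2}\,dr\ge\frac1V .$$

Thus $\lceil V\Lambda\rceil$ cycles suffice. As $\Lambda\ge\ln2$, they take $(1+o(1))m^2\Lambda/\varkappa'$ steps, uniformly in the parameters. The number $\varkappa'<\varkappa$ was arbitrary, so the upper bound in (7) follows.

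Conversely, suppose that an algorithm reaches accuracy $\varepsilon$ in $k$ steps throughout the ball. For $c_*$ drawn from $\pi$, Jensen's inequality gives $M\|c_k-c_*\|^{-2}\ge1/\varepsilon$. By (5),

$$\Lambda\le Cm^{-1/6}(1+\sigma^2/\rho)+(\varkappa+Cm^{-1/6})k/m^2 .$$

For $\varepsilon\le\rho/2$ we have $\Lambda\ge\ln2+\sigma^2/\rho$. The first term on the right is therefore at most $Cm^{-1/6}\Lambda/\ln2$. This gives the lower bound in (7), with the stated uniformity. ∎

## APPENDIX 3

**Proof of Theorem 3.** For a nonrandom rule with $\|a\|^2=t$, we have $M\|\mu g-a\|^2=(p+1)t$ and $M(\mu^2-t)^2=2t^2$. Hence

$$K(a)=(p+1)t-2t^2.\tag{A.10}$$

On $[0,1]$, the maximum is $9/8$ at $t=3/4$ when $p=2$, and $p-1$ at $t=1$ when $p\ge3$.

The representation (A.9) holds for every rule, since its derivation did not use $a_1\neq0$. It gives $K(a)\le M\|Y_0Y'\|^2=p$.

Now let $\bar a$ and $\bar g$ consist of the first $p-1$ coordinates of $a$ and $g$, and put $\bar\mu=\bar a^T\bar g$. Averaging (3) over $g_p$ gives

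$$K(a)=K(\bar a)+M\bar\mu^2+M\{a_p^2(2+\|\bar g\|^2-4\bar\mu^2)-2a_p^4\},\tag{A.11}$$

where $K(\bar a)$ is defined by (3) in dimension $p-1$.

For $p\ge3$, the nonrandom rule $(2^{-1/2},0,\ldots,0,2^{-1/2})$ has value $p-1$. The event $4\bar\mu^2=2g_1^2>2+\|\bar g\|^2$ has positive probability. By (A.11), changing $a_p$ to zero on this event strictly increases the value. Hence $\varkappa_p^*>\varkappa_p$.

For $p=2$, put $b=4a_1^2-1\in[-1,3]$. The first two terms of (A.11) add up to

$$3a_1^2-2a_1^4=[9-(b-2)^2]/8.$$

In the last term, $t=a_2^2$ may be any Borel function of $g_1$ with values in $[0,(3-b)/4]$. Pointwise maximization gives

$$\max_t\,\{t(2-bg_1^2)-2t^2\}=\tfrac18\big[(2-bg_1^2)_+^2-(b-1-bg_1^2)_+^2\big],$$

which proves (8). At $b=2$ the expression in braces in (8) exceeds 9, so $\varkappa_2^*>9/8$. ∎

## LITERATURE CITED

1. D. P. Derevitskii and A. L. Fradkov, "Two models for analyzing the dynamics of adaptation algorithms," Avtomat. i Telemekhan., No. 1, 67–75 (1974).
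2. T. Bos and J. Schmidt-Hieber, "Convergence guarantees for forward gradient descent in the linear regression model," J. Statist. Plann. Inference, 233 (2024).
3. N. Dexheimer and J. Schmidt-Hieber, "Improving the convergence rates of forward gradient descent with repeated sampling," arXiv:2411.17567 (2024).
4. J. Schmidt-Hieber and W. M. Koolen, "Hebbian learning inspired estimation of the linear regression parameters from queries," arXiv:2311.03483 (2023).
5. O. Shamir, "On the complexity of bandit and derivative-free stochastic convex optimization," in: Proc. Conference on Learning Theory (2013).
6. J. C. Duchi, M. I. Jordan, M. J. Wainwright, and A. Wibisono, "Optimal rates for zero-order convex optimization: the power of two function evaluations," IEEE Trans. Inform. Theory, 61, No. 5 (2015).
7. R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: a Bayesian Cramér–Rao bound," Bernoulli, 1, Nos. 1–2 (1995).
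8. S. Filippas, A. Tertikas, and J. Tidblom, "On the structure of Hardy–Sobolev–Maz'ya inequalities," J. Eur. Math. Soc., 11, No. 6 (2009).
9. A. D. Flaxman, A. T. Kalai, and H. B. McMahan, "Online convex optimization in the bandit setting: gradient descent without a gradient," in: Proc. ACM–SIAM Symposium on Discrete Algorithms (2005).
10. J. Werfel, X. Xie, and H. S. Seung, "Learning curves for stochastic gradient descent in linear feedforward networks," Neural Computation, 17, No. 12 (2005).
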